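# A dichotomy for the false discovery rate of SLOPE in sparse regression with correlated designs

Claude

*Autonomous unpublished manuscript*

## Abstract

SLOPE with Benjamini–Hochberg weights controls the false discovery rate (FDR) for orthogonal designs. We study correlated designs, allowing correlation between relevant and irrelevant regressors. The noise is Gaussian with known variance, the number $p$ of regressors tends to infinity, and at most $p^a$ coefficients, of arbitrary sizes, are nonzero. The worst-case FDR is governed by the uniform irrepresentability constant of the Gram matrix. If this constant, taken over sets of size $p^b$ with $a<b\le1$, is at most some $\theta<1$, the worst-case FDR tends to the nominal level. If it exceeds some $\theta>1$ over sets of size $p^a$, and $a$ is small enough, the worst-case FDR tends to one. The critical value one is left open. For circulant designs with summable inverse, we find the sharp amount of ridge regularization that restores control when the two penalties are combined by infimal convolution. The positive result extends to the Huber and quantile losses when the sample size tends to infinity before $p$ does.

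## 1 Introduction

We study variable selection in the model $y=X\beta^0+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has columns of unit norm and $\varepsilon\sim\mathcal N(0,I_n)$. Write $C=X^TX$ and $\bar\Phi=1-\Phi$. For $q\in(0,1)$, SLOPE [2] with the Benjamini–Hochberg (BH) weights [1] is

$$\hat\beta\in\operatorname*{argmin}_\beta\ \tfrac12\|y-X\beta\|_2^2+J_\lambda(\beta),\qquad J_\lambda(\beta)=\sum_{j=1}^p\lambda_j|\beta|_{(j)},\qquad \bar\Phi(\lambda_j)=\frac{qj}{2p},$$

where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$. Indices in $S=\operatorname{supp}\beta^0$ are called *signals*, and the others *nulls*. Let $R$ be the number of nonzero entries of $\hat\beta$, and $V$ the number of nulls among them. We are interested in

$$\mathrm{FDR}^*(k)=\sup_{\|\beta^0\|_0\le k}\mathbb E\Big[\frac V{R\vee1}\Big].$$

For $C=I$, Bogdan et al. [2] proved that the FDR is at most $q$. For independent Gaussian regressors, Su and Candès [12] proved minimaxity. In the same setting, Kos and Bogdan [10] showed that the FDR tends to zero for inflated weights and strong sparse signals. Hu and Lu [8] treated independent Gaussian regressors in proportional dimension.

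Hejný, Wallin and Bogdan [6] obtained the limiting pattern of SLOPE for fixed $p$ and several losses. They deduced FDR control when every null regressor is uncorrelated with all other regressors. They also suggested that combining SLOPE with an $L_2$ penalty could enlarge the class of designs with FDR control.

We address the two questions this leaves: which correlation structures does SLOPE tolerate, and what can a ridge penalty add? Both answers depend on one quantity.

**Definition 1.1.** For a positive semidefinite matrix $H$, let $\theta_m(H)$ be the smallest $\theta\ge0$ such that

$$|(H\beta)_i|\le\theta\max_{j\in\operatorname{supp}\beta}|(H\beta)_j|\qquad\text{whenever }1\le\|\beta\|_0\le m\text{ and }\beta_i=0.$$

The condition $\theta_m<1$ is a maximum principle: $|H\beta|$ is largest on the support of $\beta$. When the submatrices are invertible, $\theta_m=\max_{|F|\le m,\,i\notin F}\|H_{FF}^{-1}H_{Fi}\|_1$. This is the uniform irrepresentability constant of LASSO theory [13, 14, 16]. Moreover, for $\theta<1$,

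$$\sum_{j\ne i}|(H^{-1})_{ij}|\le\theta\,(H^{-1})_{ii}\ \text{ for all }i\quad\Longrightarrow\quad\theta_p(H)\le\theta. \tag{1.1}$$

Indeed, if $\mu=H\beta$ and $\beta_i=0$, then $(H^{-1}\mu)_i=0$, so $|\mu_i|\le\theta\|\mu\|_\infty$. Diagonal dominance of the inverse Gram matrix appears in connection with the LASSO path in [4].

We show that $\mathrm{FDR}^*(p^a)\to q$ if $\theta_{p^b}(C)\le\theta<1$ for some $b\in(a,1]$. We also show that $\mathrm{FDR}^*(p^a)\to1$ if $\theta_{p^a}(C)>\theta>1$ and $a$ is small in terms of $\theta$. Nothing else is assumed about the design, and $p>n$ is allowed. The size of the correlations does not decide the outcome. For every $a<1$, the limit is $q$ for an autoregressive design with correlation $0.99$, and it is one for a circulant tridiagonal design with correlation $0.31$.

The usual irrepresentability argument [15] does not give the positive result. It excludes all false discoveries by inflating the penalty by a factor of order $1/(1-\theta)$. Here the weights are not inflated, and the scores of the nulls must be located to within $o(1/\sqrt{\log p})$. In addition, weak signals that are never selected may far outnumber the discoveries, and each of them biases its neighbours. The maximum principle shows that such signals create far fewer false discoveries than true ones.

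### 1.1 Overview

Section 2 states the dichotomy and proves its negative half. Section 3 combines the subdifferential of $J_\lambda$ with the maximum principle to compare SLOPE with a noiseless LASSO. Section 4 proves FDR control and gives a power statement. Section 5 treats the ridge penalty and robust losses. Two Gaussian estimates are in the Appendix.

## 2 Asymptotic FDR of SLOPE for the standard loss

With Section 5 in mind, we consider the more general problem

$$\hat\beta\in\operatorname*{argmin}_\beta\ \tfrac12(\beta-\beta^0)^TH(\beta-\beta^0)-W^T(\beta-\beta^0)+J_\lambda(\beta),\qquad W\sim\mathcal N(0,\Gamma), \tag{2.1}$$

where, for a fixed $\kappa\ge1$,

$$\Gamma_{jj}=1\ \text{ for all }j,\qquad \kappa^{-1}H\preceq\Gamma\preceq\kappa H. \tag{2.2}$$

The linear model is the case $H=\Gamma=C$. If there are several minimizers, any measurable choice is allowed. Throughout, $\ell=\sqrt{\log p}$.

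To any vector $\beta$ we attach the scores

$$v=W-H(\beta-\beta^0),\qquad Y_j=v_j+H_{jj}\beta_j .$$

For weights $w_1\ge\dots\ge w_p>0$, the optimality condition is $v\in\partial J_w(\beta)$. It says that $v^T\beta=J_w(\beta)$ and

$$\sum_{j\in D}|v_j|\le w_1+\dots+w_{|D|}\qquad\text{for every set }D. \tag{2.3}$$

In that case (2.3) is an equality for $D=\operatorname{supp}\beta$, and on this set $v$ and $\beta$ have the same signs. With $R=\|\beta\|_0$ and $d=|D|$, subtraction gives

$$\sum_{j\in D}|v_j|\ \begin{cases}\ge w_{R-d+1}+\dots+w_R,& D\subset\operatorname{supp}\beta,\\ \le w_{R+1}+\dots+w_{R+d},& D\cap\operatorname{supp}\beta=\emptyset.\end{cases} \tag{2.4}$$

In particular, if $R\ge1$, then $j$ is selected if and only if $|Y_j|>w_R$.

**Theorem 2.1.** *Fix $\theta<1$ and $0<a<b\le1$. Assume (2.2) and $\theta_{p^b}(H)\le\theta$. Then $\mathrm{FDR}^*(p^a)\to q$ as $p\to\infty$. Moreover, for every $\eta>0$ there is $K_\eta$ such that, for $\|\beta^0\|_0\le p^a$ and all $M\ge1$,*

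$$\mathbb P\big[R\ge M,\ |V/R-q|>\eta\big]\le K_\eta/M+o(1). \tag{2.5}$$

*Both statements are uniform over the matrices and coefficient vectors satisfying these conditions.*

The proof occupies Sections 3 and 4. The converse is much shorter.

**Theorem 2.2.** *Fix $\theta>1$ and $a>0$ with $\theta^{-1}+\sqrt a<\sqrt{1-a}$. Assume (2.2) and $\theta_{p^a}(H)>\theta$. Then $\mathrm{FDR}^*(p^a)\to1$.*

*Proof.* There are a vector $\beta^*$ with support $S$, $|S|\le p^a$, and an index $i\notin S$ such that $(H\beta^*)_i=1$ and $|(H\beta^*)_j|\le1/\theta$ on $S$. Take $\beta^0=\tau\beta^*$ and put $\rho=\|H^{1/2}\hat\beta\|_2$.

Write $W=H^{1/2}Z$ with $\operatorname{Cov}Z\preceq\kappa I$. By monotonicity of $\partial J_\lambda$, the vector $H^{1/2}\hat\beta$ is a 1-Lipschitz function of $H^{1/2}\beta^0+Z$. Hence $\operatorname{Var}\rho\le\kappa$, and $\mathbb E\rho$ is continuous in $\tau$. From $|v_i|\le\lambda_1$ and $\|H\hat\beta\|_\infty\le\sqrt\kappa\rho$ we get

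$$\tau\le\lambda_1+1+\sqrt\kappa\,\mathbb E\rho .$$

So there is a smallest $\tau\ge0$ with $\mathbb E\rho\ge\sqrt\ell$. For this $\tau$, we have $\hat\beta\ne0$ with probability tending to one. If $\tau=0$, all discoveries are false.

If $\tau>0$, then $\rho=\sqrt\ell+O_P(1)$, and

$$\max_{j\in S}|v_j|\le\tau/\theta+\max_{j\in S}|W_j|+\sqrt\kappa\rho\le\big(\theta^{-1}+\sqrt a+o_P(1)\big)\sqrt2\,\ell .$$

For $r\le p^a\ell$ we have $\lambda_r\ge(\sqrt{1-a}-o(1))\sqrt2\,\ell$. By (2.4), with probability tending to one, either no signal is selected or $R>p^a\ell$. In both cases $V/R\ge1-1/\ell$. ∎

**Corollary 2.3.** *For any sequence of designs with unit-norm columns, let*

$$\theta_*=\lim_{b\downarrow0}\ \limsup_{p\to\infty}\ \theta_{p^b}(C).$$

*If $\theta_*<1$, then $\mathrm{FDR}^*(p^a)\to q$ for all sufficiently small $a>0$. If $\theta_*>1$, then $\limsup_p\mathrm{FDR}^*(p^a)=1$ for every $a>0$.*

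*Proof.* Apply Theorem 2.1, or Theorem 2.2 along a subsequence, and use monotonicity in $a$. ∎

**Remark 2.4.** For a fixed design with $\theta_k(C)>1$, no choice of weights makes $\mathrm{FDR}^*(k)$ arbitrarily small. Take $\beta^*$ as above, and suppose the FDR at $\beta^0=0$ is at most $\alpha<1/2$. By the Cauchy–Schwarz inequality, $\mathbb P_{\tau\beta^*}[\hat\beta\ne0]^2\le\alpha e^{\tau^2\|X\beta^*\|_2^2}$. So any $\tau$ at which this probability equals $1/2$ tends to infinity as $\alpha\to0$, uniformly in the weights. At such a $\tau$, the median of $\rho$ is zero, so $\rho=O_P(1)$, and $|v_i|>\max_S|v_j|$ with probability tending to one. Any nonempty selection then contains a null. The FDR is therefore at least $1/(3k+3)$ for small $\alpha$.

**Example 2.5 (Markov regressors).** Let $C_{ij}=\rho_i\cdots\rho_{j-1}$ for $i<j$, with all $|\rho_j|\le\rho<1$. The inverse is tridiagonal, and the dominance ratio of its row $i$ is

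$$\frac{|\rho_{i-1}|+|\rho_i|}{1+|\rho_{i-1}\rho_i|}\le\frac{2\rho}{1+\rho^2}<1\qquad(\rho_0=\rho_p=0).$$

By (1.1), $\mathrm{FDR}^*(p^a)\to q$ for every $a\in(0,1)$.

**Example 2.6 (Random designs, possibly with $p\gg n$).** Draw independent rows from $\mathcal N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with $\theta_p(\Sigma)\le\theta<1$, and normalize the columns. Suppose $p^{2b}\log p=o(n)$. Then $\max_{i,j}|C_{ij}-\Sigma_{ij}|=o_P(p^{-b})$. By Lemma 3.1 below, $\|\beta\|_\infty$ is at most a constant times $\max_{\operatorname{supp}\beta}|\Sigma\beta|$. Hence $\theta_{p^b}(C)\le\theta+o_P(1)$, and Theorem 2.1 applies conditionally on $X$ for every $a<b$.

## 3 Subdifferential and maximum principle

In Sections 3 and 4 we assume the hypotheses of Theorem 2.1, with $\theta>0$, and set

$$k=\lfloor p^a\rfloor\ge|S|,\qquad k_1=k\ell^5,\qquad m=\lfloor p^b\rfloor,\qquad c_0=(b-a)/4.$$

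Constants in $\lesssim$ and $O(\cdot)$, and small constants $c>0$, depend only on $q,\kappa,\theta,a,b$. "With high probability" means with probability $1-o(1)$, uniformly. For $u,s\ge0$ we use the standard bounds

$$\bar\Phi(u+s)\le e^{-us-s^2/2}\bar\Phi(u),\qquad u\le\Phi'(u)/\bar\Phi(u)\le u+1 .$$

They give $\lambda_r\asymp\ell$ and $\lambda_r-\lambda_{r'}\asymp\ell^{-1}\log(r'/r)$ for $r\le r'\le2k_1$.

**Lemma 3.1.**

(i) *For $|F|\le m$, the inverse $\Theta=H_{FF}^{-1}$ exists. Put $P_{jl}=-\Theta_{jl}/\Theta_{jj}$ for $l\neq j$, and $P_{jj}=0$. Then $G=(I-|P|)^{-1}$ is nonnegative, with row sums at most $1/(1-\theta)$ and bounded column sums. The absolute row sums of $H_{FF}$ and $\Theta$ are bounded. The eigenvalues of $H_{FF}$ and $\Gamma_{FF}$ are bounded above and away from zero.*

(ii) *$H=H^{(1)}+H^{(2)}$, where $H^{(1)}$ is symmetric with bounded absolute row sums and $|H^{(2)}_{jl}|\lesssim1/m$.*

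(iii) *Let $B\in\{H,\Gamma\}$ and $\|u\|_0\le m/2$. Then $\|Bu\|_2^2\lesssim(p/m)\|u\|_2^2$. If $\|u\|_2^2/x^2=o(m)$, then $\#\{j:|(Bu)_j|\ge x\}\lesssim\|u\|_2^2/x^2$.*

*Proof.* (i) By (2.2), $H_{jj}\in[1/\kappa,\kappa]$. Definition 1.1, applied to the basis vector $\mathbf e_i$, gives $|H_{ji}|\le\theta H_{ii}$ for $j\ne i$. Suppose $H\beta=0$ for some $\beta$ supported in $F$ with $\beta_i=1$. Applying the definition to $\mathbf e_i-\beta$ gives $H_{ii}\le\theta^2H_{ii}$, a contradiction. So $\Theta$ exists.

Row $j$ of $P$ is $H_{jF'}H_{F'F'}^{-1}$ with $F'=F\setminus\{j\}$, so its $\ell_1$ norm is at most $\theta$. This bounds the row sums of $G$. Let $\Theta_0$ be the diagonal part of $\Theta$. Then $H_{FF}=(I-P)^{-1}\Theta_0^{-1}$, which gives $\Theta_{jj}\le\kappa/(1-\theta)$. Also $\Theta_{jj}\ge1/H_{jj}\ge1/\kappa$. The bounds on row sums and eigenvalues follow. The matrix $G\Theta_0^{-1}$ is symmetric, which bounds the column sums of $G$.

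(ii) By (i), any $m-1$ entries of a row of $H$ have a bounded absolute sum. Let $H^{(1)}$ keep the entries larger than $K/m$ in absolute value, for a large constant $K$.

(iii) By (i), $\|(Bu)_T\|_2\lesssim\|u\|_2$ whenever $|T|\le m/2$. Both claims follow. ∎

Let $\nu(x)=\#\{j:|W_j|\ge x\}$ and $q'=(1+q)/2$. By Lemma A.1 there is $\delta_0>0$ for which

$$\mathcal G_0=\big\{\|W\|_\infty\le2\ell,\quad \nu(\lambda_d-\delta_0/\ell)\le q'd\ \text{ for all }d\ge k\big\}$$

has high probability.

**Lemma 3.2.** *On $\mathcal G_0$, for any weights with $\lambda_j\le w_j\le\lambda_1$, problem (2.1) with penalty $J_w$ has a unique solution $\beta$. It satisfies $\|\beta\|_0<k_1$ and $\|\beta-\beta^0\|_\infty\lesssim\ell$, and*

$$|v|_{(d)}<\lambda_d\qquad\text{for all }d\ge k_1. \tag{3.1}$$

*Proof.* Among the sets $F\supset S$ with $|F|\le m/2$, choose one for which the minimum over vectors supported in $F$ is smallest. Let $\beta$ be the minimizer, and $h=\beta-\beta^0$. We have $J_w(\beta)\ge J_w(\beta_S)+\sum_j\lambda_{k+j}|h_{S^c}|_{(j)}$. Comparing the objective at $\beta$ and at $\beta^0$ gives

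$$\tfrac12h^THh\le(2\ell+\lambda_1)\sqrt k\,\|h\|_2+\sum_{j\le m/2}\big(|W|_{(j)}-\lambda_{k+j}\big)|h_{S^c}|_{(j)} .$$

The terms with $j>q'(k+j)$ are nonpositive, so $\|h\|_2^2\lesssim k\ell^2$. By Lemma 3.1(iii), only $O(k\ell^4)$ entries of $|Hh|$ exceed $\delta_0/\ell$. Hence $\#\{j:|v_j|\ge\lambda_d\}\le q'd+O(k\ell^4)<d$ for $d\ge k_1$. This is (3.1). Applying (2.4) on $F$ gives $\|\beta\|_0<k_1$.

Suppose (2.3) fails, and let $d$ be the smallest size at which it does. Then $|v|_{(d)}>w_d$, so $d<k_1$. For a violating set $D$ of this size, $\beta$ is not optimal on $S\cup\operatorname{supp}\beta\cup D$. This contradicts the choice of $F$, so $\beta$ is a global minimizer.

Every other minimizer has the same $v$, and hence fewer than $k_1$ nonzero entries. It equals $\beta$ by Lemma 3.1(i). Finally, $h_F=\Theta(W-v)_F$ gives the bound on $\|h\|_\infty$. ∎

### 3.1 Comparison with a noiseless LASSO

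Fix $t=\lambda_r$ with $r\le2k_1$. Let $\beta^t$ minimize $\frac12(\beta-\beta^0)^TH(\beta-\beta^0)+t\|\beta\|_1$ over vectors supported in $S$. Define the deterministic quantities

$$\mu=H(\beta^0-\beta^t),\qquad g_j=t-|\mu_j|,\qquad N=N(t)=\sum_{j=1}^p\bar\Phi(g_j).$$

Thus $g_j$ is the distance from the noiseless score to the threshold. We have $g_j\ge0$ on $S$, and $\mu_j=t\operatorname{sgn}\beta^t_j$ when $\beta^t_j\ne0$. The maximum principle gives $g_i\ge(1-\theta)t$ for every null. Note that $N\ge p\bar\Phi(t)=qr/2$.

Call a null $i$ *biased* if $|\mu_i|>p^{-c_0}$.

**Lemma 3.3.** $\sum_{i\text{ biased}}\bar\Phi(g_i-1)\lesssim p^{-c}N$.

*Proof.* Replacing $g_i-1$ by $g_i$ changes each term by a factor $p^{o(1)}$, so we bound $\sum\bar\Phi(g_i)$. Since $(\beta^0-\beta^t)_S=H_{SS}^{-1}\mu_S$, Lemma 3.1(iii) shows that there are $O(k\ell^2p^{2c_0})$ biased nulls. Those with $|\mu_i|\le\eta t$ contribute at most $p^{a+2c_0+2\eta+o(1)}\bar\Phi(t)$. This is $O(p^{-c}N)$ for a small constant $\eta$, because $a+2c_0<1$.

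Now fix $\theta_1\in(\theta,1)$. For $x\in[\eta t,\theta t]$, put $z=x/\theta_1<t$ and $T=\{j\in S:|\mu_j|>z\}$. Let $u=H_{SS}^{-1}(\mu\mathbf 1_T)_S$, extended by zero. The maximum principle, applied to $\beta^0-\beta^t-u$, gives

$$|\mu_i|\le\theta z+|(Hu)_i|\qquad(i\notin S).$$

Since $\|u\|_2^2\lesssim t^2|T|$, only $O(|T|)$ nulls have $|\mu_i|>x$. Also $|T|\,\bar\Phi(t-z)\le N$. So the nulls with $|\mu_i|\in(x,x+1]$ contribute

$$\lesssim N\,\bar\Phi(t-x-1)/\bar\Phi(t-z)\le Ne^{-(z-x-1)^2/2}\lesssim p^{-c}N .$$

It remains to sum over $O(\ell)$ values of $x$. ∎

Call a vector $\beta$ *admissible* if three conditions hold:

- $\|\beta\|_0\le k_1$;
- $v_j\operatorname{sgn}\beta_j\ge t$ on the support of $\beta$;
- (2.3) holds with weights $\lambda_j\vee t$ for all subsets of $F=S\cup\operatorname{supp}\beta$.

On $\mathcal G_0\cap\{R\le r\}$, the SLOPE solution is admissible. For admissible $\beta$, put

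$$\Delta=\beta-\beta^t,\qquad \xi=-H\Delta=v-\mu-W,\qquad\zeta_j=(|W_j|-g_j)_+,\qquad e_j=(|v_j|-t)_+\mathbf 1_{j\in F}.$$

**Lemma 3.4.** *For admissible $\beta$, we have $|\xi_F|\le G(\zeta+e)_F$ coordinatewise.*

*Proof.* The identity $\Theta\xi_F=-\Delta_F$ reads $(P\xi_F)_j=\xi_j+\Delta_j/\Theta_{jj}$. If $\xi_j\Delta_j\ge0$, this gives $|\xi_j|\le(|P||\xi_F|)_j$.

Otherwise we may assume by symmetry that $\Delta_j>0>\xi_j$. Then $\beta_j>0$ or $\beta^t_j<0$. If $\beta_j>0$, then $v_j\ge t$, and so $\xi_j\ge-\zeta_j$. If $\beta^t_j<0$, then $\mu_j=-t$ and $g_j=0$, and so $\xi_j=v_j+t-W_j\ge-e_j-\zeta_j$.

In all cases $|\xi_F|\le|P||\xi_F|+(\zeta+e)_F$. ∎

Given $A$ and $\epsilon$, call $j$ *disturbed* if

$$g_j\ge A,\qquad\big(\beta_j\ne0\ \text{ or }\ |W_j|\ge g_j-1\big),\qquad|Y_j-\mu_j-W_j|>\epsilon .$$

**Proposition 3.5.** *For $A$ larger than a constant, there is a random variable $Z$ with $\mathbb EZ\lesssim\ell^2e^{-cA^2}N$ and the following property. If $\|W\|_\infty\le2\ell$ and $\epsilon\in[p^{-c_0},1]$, then every admissible $\beta$ has at most $Z/\epsilon$ disturbed indices.*

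*Proof.* By Lemma 3.1(i), the off-diagonal entries of $\Gamma$ are bounded away from $\pm1$. Take $\delta$ from Lemma A.2, and let $\mathcal E=\{j:|W_j|\ge g_j-\delta A-1\}$. For $j\ne l$ with $g_j\ge A\ge1/\delta$, that lemma gives

$$\mathbb P[j,l\in\mathcal E]\lesssim e^{-cA^2}\big(\bar\Phi(g_j)+\bar\Phi(g_l)\big). \tag{3.2}$$

Put $u=(1-\theta)\delta A/2$, and define

$$Z_1=\sum_{j\in\mathcal E,\ g_j\ge A}\ \sum_{l\in\mathcal E\setminus\{j\}}|H^{(1)}_{jl}|,\qquad Z_2=\sum_j(\zeta_j-u)_++\sum_j(\lambda_j-t-u)_+ .$$

By (3.2), $\mathbb EZ_1\lesssim e^{-cA^2}N$. Next, $\mathbb E(\zeta_j-u)_+\lesssim e^{-u^2/2}\bar\Phi(g_j)$, and at most $re^{-u^2/2}$ weights exceed $t+u$. So $\mathbb EZ_2\lesssim\ell e^{-cA^2}N$.

Let $z=(\zeta-u)_++(e-u)_+$. By (2.3), $\|z\|_1\le Z_2$. Lemma 3.4 gives $|\xi_F|\le\delta A+Gz_F$. Thus $|\xi_j|\le\delta A+1$ for all but $O(Z_2)$ indices of $F$. Apart from these exceptions, $\operatorname{supp}\Delta\subset\mathcal E$. Indeed, $\beta_j\ne0$ implies $|W_j|\ge g_j-|\xi_j|$, and $\beta^t_j\ne0$ implies $g_j=0$.

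We have $\|\Delta\|_\infty=\|\Theta\xi_F\|_\infty\lesssim\ell$. For $g_j>0$ we have $\beta^t_j=0$, so

$$|Y_j-\mu_j-W_j|=\Big|\sum_{l\ne j}H_{jl}\Delta_l\Big|\lesssim\ell\sum_{l\in\operatorname{supp}\Delta\setminus\{j\}}|H^{(1)}_{jl}|+\frac{\ell k_1}m .$$

The last term is $o(\epsilon)$. The first term, summed over $j\in\mathcal E$ with $g_j\ge A$, is $O(\ell(Z_1+Z_2))$. Only $O(Z_2)$ disturbed indices lie outside $\mathcal E$. Take $Z$ to be a constant multiple of $\ell(Z_1+Z_2)$. ∎

### 3.2 A lower bound on the number of discoveries

These error bounds are relative to $N$, so we must show that $N$ is not much larger than $R$. Let $\tilde\beta$ solve (2.1) with penalty $t\|\beta\|_1$ over vectors supported in $S$, and let $\tilde Y$ be its scores. This vector is admissible, and by strong convexity it is an $O(1)$-Lipschitz function of $W_S$.

If $\beta$ is admissible, then $\beta_S$ solves the same problem with $W_S$ replaced by $W_S-H_{SS^c}\beta_{S^c}-(e\operatorname{sgn}v)_S$. By (2.3), $\|e\|_\infty\le\lambda_1-t$ and $\|e\|_1\le r(\lambda_1-t)$. Hence

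$$\|\tilde\beta-\beta\|_2\lesssim\sqrt r\,(\lambda_1-t)+\|\beta_{S^c}\|_2 . \tag{3.3}$$

For $A\ge1$, define the smoothed model size $\Psi_A=\sum_{j\in S}\min(1,A|\tilde\beta_j|)^2$. Then $\sqrt{\Psi_A}$ is $O(A)$-Lipschitz in $W_S$, and

$$\sqrt{\Psi_A}\le\sqrt{\|\beta\|_0}+A\|\tilde\beta-\beta\|_2 . \tag{3.4}$$

**Lemma 3.6.** *For $j\in S$, $A\ge1$ and $0\le x\le1/A$,*

$$\mathbb P[\tilde\beta_j\ne0]\lesssim\mathbb P[|\tilde\beta_j|\ge1/A]+e^{-A^2/2},$$

$$\mathbb P\big[\,\big||\tilde Y_j|-t\big|\le x\big]\lesssim xA\,\mathbb P[|\tilde\beta_j|\ge1/A]+e^{-A^2/2}.$$

*If $g_j\le A$, then also $\mathbb P[\tilde\beta_j\ne0]\ge e^{-O(A^2)}$.*

*Proof.* Condition on $W_{S\setminus\{j\}}$. Then $W_j$ is Gaussian with variance of order one, and $\tilde Y_j$ is a continuous piecewise linear function of $W_j$. Its slope is $1$ when $j$ is inactive. It is $H_{jj}(H_{TT}^{-1})_{jj}\ge1$ when $j$ belongs to the active set $T$.

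Let $z$ be the standardized value of $W_j$ at which $\tilde Y_j=t$. If $z>A$, the conditional probability of $\tilde Y_j\ge t-1/A$ is $O(e^{-A^2/2})$. If $z\le A$, a shift of $z$ by $O(1/A)$ changes $\bar\Phi(z)$ by a bounded factor. So $\bar\Phi(z)$ is at most a constant times the conditional probability of $\tilde\beta_j\ge1/A$. Moreover, the normal density within $O(x)$ of $z$ is $O(A\bar\Phi(z))$. The same argument at $-t$ proves the first two bounds.

For the last bound, assume $\mu_j\ge0$. Lemma 3.4 gives $|\xi_S|\le G|W_S|$ with a deterministic $G$. Hence

$$\tilde Y_j=(\mu_j+H_{jj}\beta^t_j)+(W_j+\xi_j+H_{jj}\Delta_j)$$

is the sum of a number at least $t-A$ and a term with bounded first absolute moment. With probability at least $1/2$, therefore, $\tilde Y_j\ge t-A-O(1)$ and the standardized value of $W_j$ is $O(1)$. On that event $z\le O(A)$, so $\mathbb E\bar\Phi(z)\ge e^{-O(A^2)}$. ∎

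**Proposition 3.7.** *There is a constant $K$ such that $N(\lambda_r)>\ell^Kr$ implies $\mathbb P[\mathcal G_0,\,R\le r]\le1/p$.*

*Proof.* Apply Proposition 3.5 to $\tilde\beta$, with $\epsilon=1/\ell$ and $A$ a large multiple of $\sqrt{\log\ell}$, so that $\mathbb EZ/\epsilon\le N/\ell$.

A signal with $g_j\ge A$ has $|\mu_j+W_j|\ge t+2/\ell$ with probability $\gtrsim\bar\Phi(g_j)$. It is then selected by $\tilde\beta$ unless it is disturbed. A signal with $g_j<A$ is selected with probability at least $\ell^{-O(1)}$, by Lemma 3.6. Since $\mathbb P[\|W\|_\infty>2\ell]\le2/p$,

$$\sum_{j\in S}\bar\Phi(g_j)\lesssim\ell^{O(1)}\mathbb E\|\tilde\beta\|_0+N/\ell+1 .$$

By Lemma 3.3, the nulls contribute $O(r+p^{-c}N)$ to $N$. By Lemma 3.6, $\mathbb E\|\tilde\beta\|_0\lesssim\mathbb E\Psi_{2\ell}+1$. Thus $N\le\ell^{O(1)}(\mathbb E\Psi_{2\ell}+r)$, and for large $K$ the hypothesis forces $\mathbb E\Psi_{2\ell}\ge\ell^6r$.

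On $\mathcal G_0\cap\{R\le r\}$, Lemma 3.2, (3.3) and (3.4) give $\sqrt{\Psi_{2\ell}}\lesssim\ell^2\sqrt r$. By Gaussian concentration, this has probability at most $e^{-c\ell^4}$. ∎

## 4 Asymptotic FDR control

### 4.1 Many discoveries

Almost all false discoveries have the scores they would have in an orthogonal design.

**Theorem 4.1.** *Under the hypotheses of Theorem 2.1, there is $c>0$ such that the following holds with high probability. If $R\ge1$, consider the indices $i$ that are selected nulls or satisfy $|W_i|\ge\lambda_R$. All but at most $p^{-c}R$ of them are nulls with $|Y_i-W_i|\le p^{-c}$.*

*Proof.* Let $r\le2k_1$ run over the $O(\log p)$ powers of two, and consider the event $\mathcal G_0\cap\{r/2<R\le r\}$. By Proposition 3.7, we may discard every $r$ with $N(\lambda_r)>\ell^Kr$.

For the remaining $r$, take $t=\lambda_r$, $A=(1-\theta)t$ and $\epsilon=p^{-c'}$, with $c'>0$ small. On this event, each of the following counts is bounded by a variable with mean $O(p^{-c}r)$:

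- the disturbed indices, by Proposition 3.5;
- the biased nulls with $|W_i|\ge g_i-1$, by Lemma 3.3;
- the signals with $|W_j|\ge t$, whose expected number is at most $kr/p$.

By Markov's inequality, after decreasing $c$, these counts total at most $p^{-c}R$ with high probability.

Every null has $g_i\ge A$. An undisturbed selected null has $|\mu_i+W_i|\ge t-\epsilon$, and hence $|W_i|\ge g_i-1$. The latter also holds if $|W_i|\ge\lambda_R$. So every index under consideration, outside the three counts, is an unbiased and undisturbed null. For such an index $|Y_i-W_i|\le\epsilon+p^{-c_0}$. ∎

Since $i$ is selected exactly when $|Y_i|>\lambda_R$, we get with high probability

$$\nu(\lambda_R+2p^{-c})-p^{-c}R\le V\le\nu(\lambda_R-p^{-c})+p^{-c}R .$$

Together with Lemma A.1, this proves (2.5).

### 4.2 Few discoveries

For bounded $R$, the proportion $V/R$ does not concentrate. We adapt the leave-one-out argument of [2]. As in conditional calibration [5], we vary one null score while fixing the part of $W$ that is independent of it.

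**Proposition 4.2.** *For every fixed integer $M\ge1$,*

$$\mathbb E\Big[\frac V{R\vee1};\ R\le M\Big]\le q\,\mathbb P[R\le M]+e^{-M}+o(1).$$

*Proof.* Let $L>M$ be an integer depending on $M$, to be chosen in Step 4. Constants may depend on $M$ and $L$, except where stated. Put

$$t=\lambda_L,\qquad A=\log\ell,\qquad\epsilon=\exp(-A^{3/2}).$$

Then $\epsilon$ is smaller than every power of $1/\ell$, and $e^{-cA^2}$ is smaller than every power of $\epsilon$. By Proposition 3.7 we may assume $N\le\ell^KL$.

Let $\beta^\flat$ solve (2.1) with the weights $w_j=\lambda_j\vee t$. On $\mathcal G_0$ it is admissible. If also $R\le M$, the optimality conditions show that $\beta^\flat=\hat\beta$.

Call $j$ *near* if $g_j<A$, and *far* otherwise. All near indices are signals, and there are at most $N/\bar\Phi(A)\le e^{A^2}$ of them. Let $\mathcal C(W)=\{j\text{ far}:|W_j|\ge g_j-1/\ell\}$.

*Step 1: a good event.* Let $\mathcal G$ be the part of $\mathcal G_0$ on which the following hold.

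1. No index is disturbed for $\beta^\flat$, and no biased null has $|W_i|\ge g_i-1$.
2. $\sum_i(|W_i|-t+1/\ell)_+\le A/\ell$.
3. $|\mathcal C(W)|\le\ell^{K+1}$, and $|\Gamma_{jl}|\le\epsilon$ for distinct $j,l\in\mathcal C(W)$.
4. For $D\subset\mathcal C(W)$ with $1\le d=|D|\le M$, and for $r\le M$, the sum $\sum_D|\mu_j+W_j|$ differs from $\lambda_{r+1}+\dots+\lambda_{r+d}$ by more than $\sqrt\epsilon$.
5. Every near $j$ has $\big||\tilde Y_j|-t\big|>\ell^{-1/2}$.

Property 1 has high probability by Proposition 3.5 and Lemma 3.3. Property 2 and the size bound in property 3 follow from Markov's inequality. Each row of $|\Gamma|$ has $O(\epsilon^{-2})$ entries above $\epsilon$. By (3.2), the rest of property 3 therefore fails with probability $O(\epsilon^{-2}e^{-cA^2}N)=o(1)$.

For property 4, it suffices to consider sets $D$ with pairwise correlations at most $\epsilon$ in absolute value. On $[-2\ell,2\ell]^D$, the density of $W_D$ is then at most twice the standard normal density. So a given $D$ causes a failure with probability $O(\ell\sqrt\epsilon\prod_D\bar\Phi(g_j))$. The sum over $D$ is $O(\ell\sqrt\epsilon(1+N)^M)=o(1)$.

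By property 1, the far indices selected by $\beta^\flat$ lie in $\mathcal C(W)$, and the selected nulls satisfy $|Y_i-W_i|\le2\epsilon$. Property 2 then gives $\|\beta^\flat_{S^c}\|_1\lesssim A/\ell$. By (3.3),

$$\|\tilde\beta-\beta^\flat\|_2\lesssim A/\ell . \tag{4.1}$$

If $R\le M$, then (3.4) gives $\sqrt{\Psi_{2A}}\le\sqrt M+1$. The variance of $\sqrt{\Psi_{2A}}$ is $O(A^2)$. So if $\mathbb E\Psi_{2A}>A^4$, then $\mathbb P[R\le M]=o(1)$, and the proposition holds. Otherwise, by Lemma 3.6, property 5 fails with probability $O(A^5\ell^{-1/2}+e^{-A^2})$.

We may thus assume $\mathbb P[\mathcal G]\to1$. Since $\lambda_1-t=O(1/\ell)$, (4.1) and property 5 show that $\beta^\flat$ and $\tilde\beta$ select the same near indices on $\mathcal G$, with the same signs.

*Step 2: resampling one null score.* Let $W'\sim\mathcal N(0,\Gamma)$ and $x\sim\mathcal N(0,1)$ be independent. For each null $i$, the vector

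$$W=W'+(x-W'_i)\Gamma_{\cdot i}$$

has law $\mathcal N(0,\Gamma)$, and $W_i=x$. Up to $o(1)$, the expectation in the proposition is

$$\sum_{i\notin S}\mathbb E\big[R^{-1};\ W\in\mathcal G,\ \hat\beta_i\ne0,\ R\le M\big], \tag{4.2}$$

where $\hat\beta$ and $R$ are computed from this $W$. On each of these events, $|x|\ge\lambda_R-2\epsilon$.

Fix $W'\in\mathcal G$, and let $\beta',v',Y'$ refer to $\beta^\flat(W')$. If $v'$ violates (2.3) for the weights $\lambda$, let $D^*$ be a violating set of smallest size. Otherwise let $D^*=\emptyset$. Put $s=\operatorname{sgn}(v')\mathbf 1_{D^*}$. A nonempty $D^*$ satisfies $L<|D^*|<k_1$, because $w_j=\lambda_j$ for $j\le L$ and by (3.1).

Let $T=S\cup\mathcal C(W')$. By Lemma 3.1(iii), $\sum_i\big(\|\Gamma_{Ti}\|_2^2+(\Gamma s)_i^2\big)\lesssim k_1p/m$. So all but $o(p)$ nulls satisfy

$$i\notin T\cup D^*,\qquad\|\Gamma_{Ti}\|_2+|(\Gamma s)_i|\le\epsilon . \tag{4.3}$$

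Since $x$ is independent of $W'$ and $p\,\mathbb P[|x|\ge\lambda_M-2\epsilon]=O(1)$, the cases where $W'\notin\mathcal G$ or (4.3) fails contribute $o(1)$ to (4.2). The case $|x|>\lambda_1+M/\ell$ contributes at most $e^{-M}$. Call a remaining pair $(i,x)$ *successful* if the event in (4.2) occurs.

For a successful pair, $\|W_S-W'_S\|_2\lesssim\ell\epsilon$. By property 5, $\hat\beta$ and $\beta'$ then select the same near indices, with the same signs. Next, let $j\in\mathcal C(W)\cup\mathcal C(W')$ with $j\ne i$. By (4.3) or property 3, $|W_j-W'_j|\lesssim\ell\epsilon$. Property 1 gives

$$Y_j=\mu_j+W'_j+O(\ell\epsilon),\qquad Y'_j=\mu_j+W'_j+O(\ell\epsilon). \tag{4.4}$$

*Step 3: given $W'$, all successful pairs have the same $R$.* Suppose two pairs have $R=r_1$ and $R=r_2>r_1$. Let $D_1$ and $D_2$ be their sets of selected far indices, each without its own resampled index. Put $D=D_2\setminus D_1$ and $d=|D|\ge r_2-r_1$. By (4.4), $D\subset\mathcal C(W')$.

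The set $D$ is selected for the second pair and unselected for the first. By (2.4) and (4.4),

$$\sum_{l=r_2-d+1}^{r_2}\lambda_l-O(\ell\epsilon)\le\sum_{j\in D}|\mu_j+W'_j|\le\sum_{l=r_1+1}^{r_1+d}\lambda_l+O(\ell\epsilon).$$

The left sum of weights is at least the right one, because $r_2-d\le r_1$. This contradicts property 4 for $W'$. Denote the common value of $R$ by $r=r(W')$.

*Step 4: if a successful pair exists, then $R(W')\le M$.* Let $U=\operatorname{supp}\hat\beta\setminus\{i\}$, and let $D=\operatorname{supp}\beta'\setminus U$ have size $d$. Then $D\subset\mathcal C(W')$ and $\|\beta'\|_0-d\le r-1$. Applying (2.4) to $\beta'$ and to $\hat\beta$, and using (4.4), we get

$$\lambda_r+\dots+\lambda_{r+d-1}\le\lambda_{r+1}+\dots+\lambda_{r+d}+o(1/\ell).$$

This forces $d=0$, so $\operatorname{supp}\beta'\subset U$.

On $U$, the entries of $v$ and $v'$ have equal signs and magnitudes in $[\lambda_M-o(1/\ell),\lambda_1]$. This follows from (2.4) for selected entries, and from (4.4) for the entries of $v'$ outside $\operatorname{supp}\beta'$. Also $H_{ii}|\hat\beta_i|\le|x|+2\epsilon-\lambda_M$. Restrict the identity

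$$v-v'=(x-W'_i)\Gamma_{\cdot i}-H(\hat\beta-\beta') \tag{4.5}$$

to $U$, and invert $H_{UU}$. For large $p$ this gives $\|\hat\beta-\beta'\|_1\le K_1M^2/\ell$, with $K_1$ independent of $M$ and $L$.

Suppose $d^*=|D^*|>0$. The entries of $Hs$ are bounded, by Lemma 3.1(i). So (4.3) and (4.5) give

$$s^Tv>\lambda_1+\dots+\lambda_{d^*}-K_2M^2/\ell,$$

with $K_2$ independent of $M$ and $L$. On the other hand, $|v_i|\ge\lambda_M$, and (2.3) for $D^*\cup\{i\}$ gives

$$s^Tv\le\lambda_1+\dots+\lambda_{d^*}-(\lambda_M-\lambda_L).$$

Since $\lambda_M-\lambda_L\asymp\ell^{-1}\log(L/M)$, we can choose $L$ so that these two inequalities contradict each other. Hence $D^*=\emptyset$. As $v'^T\beta'=J_w(\beta')=J_\lambda(\beta')$, the vector $\beta'$ is the SLOPE solution for $W'$. Thus $R(W')\le M$.

*Step 5: summation.* By Steps 3 and 4, the successful pairs contribute to (4.2) at most

$$\mathbb P[R(W')\le M]\,\max_{r\le M}\frac{2p\,\bar\Phi(\lambda_r-2\epsilon)}r=(q+o(1))\,\mathbb P[R\le M].\qquad∎$$

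*Proof of Theorem 2.1.* We have already proved (2.5). Combining it with Proposition 4.2 gives

$$\mathrm{FDR}^*(p^a)\le q+\eta+K_\eta/M+e^{-M}+o(1).$$

Let $p\to\infty$, then $M\to\infty$, then $\eta\to0$.

For the lower bound, take $k$ coefficients of size at least $\ell^2$. By Lemma 3.2, they are all selected with high probability. So $R\ge k$, and (2.5) gives $V/R\to q$ in probability. ∎

### 4.3 Power

Signals that are nearly uncorrelated with each other are detected at the same strength $\sqrt{2\log(p/|S|)}$ as in an orthogonal design.

**Corollary 4.3.** *Assume the hypotheses of Theorem 2.1. Suppose that $|S|\le p^a$, $|S|\to\infty$ and $\max_{j\in S}\sum_{l\in S\setminus\{j\}}|H_{jl}|\to0$. Suppose also that $H_{jj}|\beta^0_j|\ge(1+\eta)\sqrt{2\log(p/|S|)}$ on $S$, for a fixed $\eta>0$. Then the proportion of selected signals tends to one in probability.*

*Proof.* By (2.5), $R\le r:=\lceil2|S|/(1-q)\rceil$ with high probability. Theorem 4.1 and Lemma 3.2 give

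$$\|\hat\beta_{S^c}\|_1\lesssim\sum_i(|W_i|-\lambda_r)_++p^{-c}r\ell=O_P(|S|).$$

Since $Y_j=H_{jj}\beta^0_j+W_j-\sum_{l\ne j}H_{jl}(\hat\beta-\beta^0)_l$, it follows that $\sum_S|Y_j-H_{jj}\beta^0_j|=o_P(|S|\ell)$. For $d$ a fixed fraction of $|S|$, the mean of $\lambda_1,\dots,\lambda_d$ is $(1+o(1))\sqrt{2\log(p/|S|)}$. So $d$ unselected signals would violate (2.3). ∎

## 5 Ridge penalty and general loss function

### 5.1 Combining SLOPE with ridge

Adding $\gamma\|\beta\|_2^2/2$ to the objective, with $\gamma>0$, does not give control uniformly in $\beta^0$. For $\beta^0=\tau\mathbf e_j$ and $\tau\to\infty$, the optimality condition gives $\hat\beta/\tau\to(C+\gamma I)^{-1}C\mathbf e_j$. This limit has a nonzero null coordinate whenever column $j$ is correlated with another column. In that case $\mathrm{FDR}^*(1)\ge1/2$ for all weights.

The infimal convolution of the two penalties behaves differently. For the LASSO, it is the lava estimator of [3], and it acts as a preconditioner in the sense of [9]. Let $d_j^2=[C(I+\gamma C)^{-2}]_{jj}$ and $D=\operatorname{diag}(d_j)$. Solve

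$$\min_{\beta,z}\ \tfrac12\|y-X(\beta+z)\|_2^2+\tfrac1{2\gamma}\|z\|_2^2+J_\lambda(D\beta), \tag{5.1}$$

and select the nonzero entries of $\beta$. For $\gamma=0$, set $z=0$, which gives SLOPE.

**Theorem 5.1.** *Fix $\gamma\ge0$ and $a\in(0,1)$, and write $\Omega=C^{-1}$. The following holds for (5.1).*

(i) *Suppose the eigenvalues of $C$ lie in $[1/\kappa,\kappa]$, and the absolute row sums of $\Omega$ are at most $\kappa'$. If $\gamma>\kappa\kappa'$, then $\mathrm{FDR}^*(p^a)\to q$.*

(ii) *Let $f$ be a positive, continuous, even function on the circle with mean one. Suppose the Fourier coefficients $\omega_j$ of $1/f$ are absolutely summable. Let $C$ be the circulant correlation matrix with eigenvalues proportional to $f(2\pi j/p)$, and put $\gamma_*=\sum_{j\ne0}|\omega_j|-\omega_0$. Then*

$$\mathrm{FDR}^*(p^a)\longrightarrow\begin{cases}q,&\gamma>\gamma_*,\\1,&\gamma<\gamma_*.\end{cases}$$

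*Proof.* Minimizing over $z$ leaves the loss $\frac12(y-X\beta)^T(I+\gamma XX^T)^{-1}(y-X\beta)$. In the variable $D\beta$, this is (2.1) with

$$H^{-1}=D(\Omega+\gamma I)D,\qquad\Gamma=D^{-1}C(I+\gamma C)^{-2}D^{-1}.$$

Condition (2.2) holds, since $(1+\gamma\|C\|)^{-1}H\preceq\Gamma\preceq H$.

(i) On $[1/\kappa,\kappa]$, the function $x/(1+\gamma x)^2$ varies by a factor of at most $\kappa^2$. Hence $d_j/d_i\le\kappa$, and (1.1) applies with $\theta=\kappa\kappa'/\gamma$.

(ii) Here $D$ is scalar. Up to a factor tending to one, $\Omega_{ij}$ is the sum of the $\omega_l$ with $l\equiv j-i\pmod p$. For $\gamma>\gamma_*$, use (1.1) and Theorem 2.1.

For $\gamma<\gamma_*$, choose $T_0$ and $\theta_1>1$ with $\sum_{0<|j|\le T_0}|\omega_j|>\theta_1(\omega_0+\gamma)$. Index the coordinates modulo $p$. Let $u_0=1$, let $u_j=-x\operatorname{sgn}\Omega_{0j}$ for $0<|j|\le T_0$, and let $u_j=0$ otherwise. For large $p$, some $x\in(0,1/\theta_1)$ makes $\beta=H^{-1}u$ vanish at coordinate $0$.

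The tails of $\beta$ are summable uniformly in $p$. So truncating $\beta$ to $|j|\le T$, for a large fixed $T$, changes $H\beta$ arbitrarily little in the supremum norm. Thus $\liminf_p\theta_{2T}(H)>1$. Theorem 2.2 applies for small $a$, and monotonicity gives all $a$. ∎

**Example 5.2.** Let $C$ be circulant, with correlation $\rho$ between neighbours and zero otherwise, where $|\rho|<1/2$. Then $f(x)=1+2\rho\cos x$, and

$$\gamma_*=\frac1{1-2|\rho|}-\frac2{\sqrt{1-4\rho^2}} .$$

This is positive exactly when $|\rho|>3/10$. The worst-case FDR of SLOPE therefore tends to $q$ for $|\rho|<0.3$ and to one for $|\rho|>0.3$. At $\rho=0.4$, the threshold is $\gamma_*=5/3$.

### 5.2 Huber and quantile losses

Now let $p$ be fixed. Let the rows of the design be independent and identically distributed, centered, and with a positive definite correlation matrix $C$ as their covariance. Replace the squared error by a convex loss with score $\psi$. Put $\delta=\mathbb E\psi(\varepsilon_1)^2$, and use the weights $\sqrt{n\delta}\,\lambda$. For the quantile loss at level $\alpha$, we have $\delta=\alpha(1-\alpha)$. (The expression for $\delta$ in [6] omits the probabilities of the two signs.)

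We use the pattern convergence theorem of [6, Theorem 5.4]. See [7, Theorem 3.1 and Section 5.2] for its regularity conditions and their verification for these losses. It states that, as $n\to\infty$, the pattern of the estimator converges in law to that of $\beta^0+\eta\hat u$ with $\eta\downarrow0$. Up to a positive scalar,

$$\hat u=\operatorname*{argmin}_u\ \tfrac12u^TCu-u^TW+J'_\lambda(\beta^0;u),\qquad W\sim\mathcal N(0,C).$$

In particular the FDR has a limit, which we denote by $\mathrm{FDR}_\infty(\beta^0)$.

**Corollary 5.3.** *Suppose this pattern convergence holds for each $p$, and then let $p\to\infty$.*

(i) *If $\theta_{p^b}(C)\le\theta<1$ and $0<a<b\le1$, then $\sup_{\|\beta^0\|_0\le p^a}\mathrm{FDR}_\infty(\beta^0)\to q$.*

(ii) *If $\theta_k(C)\ge\theta>1$ for a fixed $k$, then $\liminf_p\sup_{\|\beta^0\|_0\le k}\mathrm{FDR}_\infty(\beta^0)\ge1/(k+1)$, however small $q$ is.*

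*Proof.* On bounded sets of $u$, we have $J_\lambda(\tau\beta^0+u)-J_\lambda(\tau\beta^0)=J'_\lambda(\beta^0;u)$ for all large $\tau$. So the solution of (2.1) with coefficient vector $\tau\beta^0$ eventually equals $\tau\beta^0+\hat u$. Its FDR therefore tends to $\mathrm{FDR}_\infty(\beta^0)$. Part (i) follows from Theorem 2.1, whose lower bound holds for arbitrarily large coefficients.

For (ii), choose $|S|\le k$ and $i\notin S$ such that $w=C_{SS}^{-1}C_{Si}$ has $\|w\|_1\ge\theta$. Give $\beta^0_S$ the signs of $w$. If no null is selected, then $v_i=(W_i-w^TW_S)+w^Tv_S$. The first term has variance at most one, and the second is at least $\theta\lambda_k$. With probability tending to one, this contradicts $|v_i|\le\lambda_1$. ∎

## 6 Discussion

Away from the critical value, FDR control by SLOPE for sufficiently sparse coefficients is a geometric property of the design. When the maximum principle holds, the weights derived for orthogonal designs need no asymptotic correction. When it fails, a null can enter the model before every signal. The estimator (5.1) restores the principle by enlarging the diagonal of the inverse Gram matrix.

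The results have several limits:

- They do not decide the case $\theta_*=1$, which includes designs with a fixed positive equicorrelation.
- The exponents in the error terms vanish as $\theta\uparrow1$ or $a\uparrow b$. The theorems therefore do not exclude an inflated FDR at moderate $p$ under strong correlation.
- The noise variance is taken to be known.
- Robust losses are treated only in the iterated limit. A joint limit would require a version of Proposition 3.5 for non-quadratic losses.

## A Appendix

### A.1 Counting exceedances

**Lemma A.1.** *Assume the hypotheses of Theorem 2.1. For every $\eta>0$ there are $\delta>0$ and $K_\eta$ such that, with probability at least $1-K_\eta/M-o(1)$,*

$$(1-\eta)qd\le\nu(\lambda_d+\delta/\ell)\le\nu(\lambda_d-\delta/\ell)\le(1+\eta)qd\qquad\text{for all }M\le d\le p .$$

*The $o(1)$ term does not depend on $M$.*

*Proof.* Let $0\le x\le2\ell$ and $\pi=2\bar\Phi(x)$. The indicator of $\{|W_j|\ge x\}$ is even. By its Hermite expansion, the covariance of two such indicators is at most $\Gamma_{jl}^2\pi$.

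By Lemma 3.1(i), the $\lfloor m/2\rfloor$ largest values of $\Gamma_{jl}^2$ in a row have a bounded sum. The remaining entries satisfy $|\Gamma_{jl}|\lesssim m^{-1/2}$. For these, the normal comparison inequality [11, Section 4.2] bounds the covariance by a constant times

$$|\Gamma_{jl}|\,e^{-x^2/(1+|\Gamma_{jl}|)}\lesssim m^{-1/2}\ell^2\pi^2 .$$

Hence $\operatorname{Var}\nu(x)\lesssim p\pi+m^{-1/2}\ell^2(p\pi)^2$.

Also $\mathbb E\nu(\lambda_d\pm\delta/\ell)=qd(1+O(\delta))$. Apply Chebyshev's inequality on a geometric grid of values $d\ge M$ with ratio close to one, and interpolate by monotonicity. The total failure probability is $O_\eta(1/M+m^{-1/2}\ell^4)$. ∎

### A.2 Joint exceedances

**Lemma A.2.** *For $\rho\in[0,1)$ there are $\delta,c>0$ with the following property. If $Z_1,Z_2$ are jointly Gaussian standard variables with correlation in $[-\rho,\rho]$, and $x\ge y\ge0$, then*

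$$\mathbb P\big[|Z_1|\ge x-2\delta x,\ |Z_2|\ge y-2\delta x\big]\lesssim e^{-cx^2}\bar\Phi(y).$$

*Proof.* Choose $\delta\in(0,1/4)$ with $(1-4\delta)^2/(1+\rho)>1/2$, and recall that $\bar\Phi(y)\gtrsim e^{-y^2/2}/(1+x)$.

If $y\le(1-4\delta)x$, the first condition alone gives the bound $2e^{-(1-2\delta)^2x^2/2}$, which suffices.

Otherwise $|Z_1|+|Z_2|\ge2(1-4\delta)x$. Each of $\pm Z_1\pm Z_2$ has variance at most $2(1+\rho)$. So the probability is at most $4e^{-(1-4\delta)^2x^2/(1+\rho)}$, which suffices because $y\le x$. ∎
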